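\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,paralist,url}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}_{\mathcal{M}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathit{Val}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{Reducing Long-run Average Reward Robust MDPs to\\ Stochastic Games: A Short Proof via One Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust Markov decision process (RMDP), an adversary picks transition probabilities from prescribed uncertainty sets. Chatterjee, Goharshady, Karrabi, Novotn\'y and \v{Z}ikeli\'c showed that, when these sets are polytopes, the long-run average value of the RMDP equals that of a finite turn-based stochastic game. Their proof translates policies between the two models and then invokes positional determinacy of such games. We give a one-page proof that does neither. The two models share a discounted Bellman equation, and by the pigeonhole principle one policy pair is greedy for it along a sequence of discount factors tending to~$1$. A telescoping sum shows that this pair guarantees the same long-run average value in both models. The only outside results are the contraction principle and two textbook facts about martingales. Positional determinacy of both models comes out of the argument, which needs no Blackwell optimality, bias vector or theory of average reward MDPs.
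\end{abstract}

\section{Introduction}

\head{Robust Markov decision processes.} The transition probabilities of a Markov decision process (MDP) are often known only approximately. A \emph{robust MDP (RMDP)}~\cite{Iyengar,Nilim} models this by attaching a set of distributions to each state-action pair. An agent chooses actions, a hostile environment chooses distributions from these sets, and the agent seeks the largest expected payoff that it can guarantee.

\head{Long-run average reward RMDPs.} Chatterjee et al.~\cite{CGKNZ} studied RMDPs whose uncertainty sets are polytopes and whose payoff is the long-run average reward. To such an RMDP $\M$ they associate a finite \emph{turn-based stochastic game (TBSG)} $\G$, in which the adversary chooses vertices of the polytopes. Their main theorem states that $\M$ and $\G$ have the same value. Their complexity bounds and their policy iteration algorithm rest on it.

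The two models differ in two ways. The adversary has more choices in $\M$, which it can make up for in $\G$ by randomizing. The agent has more information in $\G$, where it sees the vertices played so far. Because of the second difference, not every policy of the game is a policy of the RMDP.

\head{Prior work and challenges.} The proof in~\cite{CGKNZ} maps history-dependent policies of $\M$ to policies of $\G$, shows that the maps preserve values, and matches up the pure positional policies. It then applies the theorem that both players of a long-run average TBSG have pure positional optimal policies~\cite{Gillette,LL}. Meggendorfer et al.~\cite{MWW} extend this approach to further objectives and uncertainty sets. The available routes to the theorem have the following costs:
\begin{compactitem}
\item \emph{Positional determinacy.} Much of the difficulty lies in this imported theorem. Liggett and Lippman~\cite{LL} prove it through Blackwell optimality~\cite{Blackwell}, and it also follows from general results on positional policies~\cite{GK,GZ}. A recent self-contained proof, for the payoff used here, is in~\cite[Section~2]{OpenAI}. It writes discounted values as rational functions of the discount factor, stabilizes their signs, and expands them into a gain and a bias. It then shows that the gain is eventually constant along a play, so that the bias inequalities eventually apply.
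\item \emph{Gain-bias equations.} Wang and Atia~\cite{WA} analyze RMDPs directly through a two-level system of optimality equations. For polytopes they solve it by Kohlberg's theorem on invariant half-lines~\cite{Kohlberg}, and for pathwise payoffs they draw on~\cite{GPV}, which in turn uses~\cite{LL}.
\item \emph{Restricted observation.} Latha et al.~\cite{Latha} obtain an equivalence, for many objectives and under partial observation, by translating policies alone. In their games policies depend only on observations of states. The agent thus does not see the vertices, and the second difference above does not arise.
\end{compactitem}

\head{Our contributions.} We prove the theorem of~\cite{CGKNZ} by computing both values in a single argument.
\begin{compactenum}
\item \emph{A short proof.} We assume no determinacy result and construct no maps between policies. Compared with~\cite{OpenAI}, the whole algebraic part disappears, and with it the bias and the separate treatment of moves that preserve the gain. They are replaced by the choice of a convergent subsequence.
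\item \emph{Full strength.} Policies may be randomized and history-dependent, the players of the game observe all actions, and the lower limit is inside the expectation. There is no unichain or aperiodicity assumption. The proof also yields one pure positional pair that is optimal in both models.
\end{compactenum}

\head{Related work.} The construction of $\G$ and the statements proved here are known, as are the individual tools. The discounted equation is due to Shapley~\cite{Shapley}, and to~\cite{Iyengar,Nilim} for RMDPs. Selecting a policy that recurs along a sequence of discount factors goes back to Gillette~\cite{Gillette} and Derman~\cite{Derman}. Comparing the rewards of a play with the discounted values of its states, and controlling those values by a submartingale, is the method of Mertens and Neyman~\cite{MN}. They must adjust the discount factor during the play and need the values to have bounded variation in it. Step~3 below is their comparison with the discount factor held fixed. The closest complete proof that we know is~\cite{OpenAI}, which uses the same two martingale principles; its algebra also gives quantitative bounds, which we do not obtain. Our contribution is the observation that a recurring policy pair and the fixed-discount comparison are already enough, and that they apply to both models at once.

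\section{Preliminaries and Models}

We use the models of~\cite{CGKNZ}. Let $\Delta(S)$ be the set of distributions on a finite set $S$. For $p\in\Delta(S)$ and $x\in\mathbb{R}^S$, put $p\cdot x=\sum_s p(s)x(s)$ and $\|x\|=\max_s|x(s)|$.

\head{Robust MDPs.} An $(s,a)$-rectangular RMDP $\M=(S,A,\U,r,s_0)$ consists of finite nonempty sets $S$ of states and $A$ of actions, nonempty uncertainty sets $\U(s,a)\subseteq\Delta(S)$, rewards $r\colon S\times A\to\mathbb{R}$ and an initial state $s_0$. In round $t$, an \emph{agent policy} $\sigma$ draws an action $a_t$ from a distribution that depends on $s_0,a_0,\dots,s_t$. An \emph{environment policy} $\pi$ then picks $p_t\in\U(s_t,a_t)$ as a function of $s_0,a_0,\dots,s_t,a_t$. The agent earns $r_t=r(s_t,a_t)$, and $s_{t+1}$ is drawn from $p_t$.

\head{Turn-based stochastic games.} A TBSG has finitely many states, each owned by one of two players, Max and Min. The owner of the current state picks one of finitely many actions, which determines a reward and the distribution of the next state. A policy may randomize and may depend on all earlier states and actions of both players. We also call Max the agent and Min the environment. A policy is \emph{pure positional} if its choice is a deterministic function of the current state or, for the environment of an RMDP, of the current state-action pair.

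\head{Objective and values.} The payoff of a trajectory is the lower limit, as $N\to\infty$, of the average of its first $N$ rewards. For an RMDP or a TBSG $\X$, let $\val(\X,\sigma,\pi)$ be the expected payoff under $\sigma$ and $\pi$, and let
\[
\val^*(\X)=\sup_\sigma\inf_\pi\val(\X,\sigma,\pi).
\]
We call $\sigma$ \emph{optimal} if $\inf_\pi\val(\X,\sigma,\pi)=\val^*(\X)$, and $\pi$ \emph{optimal} if $\sup_\sigma\val(\X,\sigma,\pi)=\val^*(\X)$.

\head{Assumption: polytopic RMDPs.} We assume that for each $(s,a)$ we are given a finite set $V_{s,a}$ of \emph{vertices} with
\[
V_{s,a}\subseteq\U(s,a)\subseteq\operatorname{conv}(V_{s,a}).
\]
This covers polytopes and, as in~\cite{CGKNZ}, subsets of a polytope that contain its vertices.

\section{Correctness of the Reduction to Stochastic Games}

We first state the two facts from probability that we need. We then describe the reduction, prove it correct, and record some consequences of the proof.

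\subsection{Background on Martingales}

Let $(\F_t)_{t\ge0}$ be a filtration.

\begin{fact}[Submartingale convergence]\label{f:doob}
Let $Z_t$ be uniformly bounded and $\F_t$-measurable, with $\E[Z_{t+1}\mid\F_t]\ge Z_t$ for all $t$. Then $Z_t$ converges almost surely to some $Z$, and $\E[Z]\ge\E[Z_0]$.
\end{fact}

\begin{fact}[Strong law]\label{f:slln}
Let $D_t$ be uniformly bounded and $\F_{t+1}$-measurable, with $\E[D_t\mid\F_t]=0$ for all $t$. Then $\frac1N\sum_{t<N}D_t\to0$ almost surely.
\end{fact}

Fact~\ref{f:doob} is Doob's theorem~\cite[Chapter~11]{Williams} together with bounded convergence. Fact~\ref{f:slln} follows from the Borel--Cantelli lemma and Azuma's inequality~\cite{Azuma}, which gives $\mathbb{P}(|\sum_{t<N}D_t|\ge\varepsilon N)\le2e^{-\varepsilon^2N/(2c^2)}$ when $|D_t|\le c$.

\subsection{Reduction and Proof}

\head{Intuition.} Suppose that the agent plays greedily for the normalized discounted value vector $u_\gamma$. Summing the Bellman inequality along a play shows that, in the long run, the average reward is at least the average of $u_\gamma(s_t)$. The boundary term in this sum has order $1/(1-\gamma)$, but for fixed $\gamma$ it vanishes on averaging. It remains to ensure that the play does not drift to states of low value. If one policy is greedy for a whole sequence $\gamma_n\to1$, then the same play obeys all the corresponding inequalities, and hence also their limit. The limiting inequality says precisely that there is no downward drift. Since the horizon tends to infinity before $n$ does, we never need to know how fast $u_{\gamma_n}$ converges.

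\head{Formal definition.} The game $\G$ of~\cite{CGKNZ} starts in $s_0$ and has the following moves:
\begin{compactitem}
\item \emph{Max} owns the states $s\in S$. At $s$, Max picks $a\in A$, the reward is $2r(s,a)$, and the next state is $(s,a)$.
\item \emph{Min} owns the states $(s,a)\in S\times A$. At $(s,a)$, Min picks $v\in V_{s,a}$, the reward is $0$, and the next state is drawn from $v$.
\end{compactitem}
A map $s\mapsto\sigma(s)\in A$ and a map $(s,a)\mapsto\pi(s,a)\in V_{s,a}$ are pure positional policies in both $\M$ and $\G$. We call such a pair $(\sigma,\pi)$ a \emph{vertex pair}. There are finitely many of them.

\begin{theorem}[Correctness]\label{thm:main}
For every polytopic RMDP $\M$ with the long-run average objective,
\[
\val^*(\M)=\val^*(\G).
\]
Moreover, there is a vertex pair whose two policies are optimal in both models, from every initial state.
\end{theorem}

\begin{proof}
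We describe both models in a common notation, choose the pair, and verify the guarantee of each player.

\head{Step 1: Common notation.} In $\G$, let round $t$ consist of Max's move $a_t$ at $s_t$ and Min's reply $p_t\in V_{s_t,a_t}$. In either model, put $r_t=r(s_t,a_t)$ and $\bar r_N=\frac1N\sum_{t<N}r_t$, and let $\F_t$ be generated by $(s_i,a_i,p_i)_{i\le t}$. By the rules of the two models, under any policies,
\begin{equation}\label{eq:play}
p_t\in\U(s_t,a_t)\qquad\text{and}\qquad \E[x(s_{t+1})\mid\F_t]=p_t\cdot x\quad\text{for all }x\in\mathbb{R}^S.
\end{equation}
The payoff is $\liminf_N\bar r_N$ in both. Indeed, the first $m$ rewards in $\G$ have average $\frac{2N}{m}\bar r_N$ with $N=\lceil m/2\rceil$, where $\bar r_N$ is bounded and $2N/m\to1$. From now on, $\X$ is either of the two models.

\head{Step 2: Choice of the pair.} Let $R=\max_{s,a}|r(s,a)|$. For $\gamma\in(0,1)$, consider the equation
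\begin{equation}\label{eq:bellman}
u(s)=\max_{a\in A}\ \min_{v\in V_{s,a}}\ \bigl[(1-\gamma)\,r(s,a)+\gamma\,v\cdot u\bigr]\qquad(s\in S).
\end{equation}
Its right-hand side maps $[-R,R]^S$ to itself and is a $\gamma$-contraction for $\|\cdot\|$, so the equation has a unique solution $u_\gamma\in[-R,R]^S$. Call a vertex pair \emph{$\gamma$-greedy} if, for $u=u_\gamma$, every $\pi(s,a)$ attains the inner minimum and every $\sigma(s)$ attains the outer maximum. Such a pair exists for each $\gamma$.

There are finitely many vertex pairs and $[-R,R]^S$ is compact. Hence there are a sequence $\gamma_n\to1$, a pair $(\sigma^*,\pi^*)$ and a vector $g$ such that
\[
(\sigma^*,\pi^*)\text{ is $\gamma_n$-greedy for every $n$}\qquad\text{and}\qquad u_n:=u_{\gamma_n}\to g.
\]

\head{Step 3: The agent's guarantee.} Let the agent play $\sigma^*$ in $\X$ against an arbitrary $\pi$. The action $a_t=\sigma^*(s_t)$ attains the maximum in~\eqref{eq:bellman}, and $p_t$ is a convex combination of points of $V_{s_t,a_t}$. Therefore
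\begin{equation}\label{eq:key}
u_n(s_t)\le(1-\gamma_n)\,r_t+\gamma_n\,p_t\cdot u_n\qquad\text{for all $n$ and $t$.}
\end{equation}
We use this inequality twice.

First fix $t$ and let $n\to\infty$. This gives $g(s_t)\le p_t\cdot g=\E[g(s_{t+1})\mid\F_t]$. By Fact~\ref{f:doob}, $g(s_t)$ converges almost surely to some $Z$ with $\E[Z]\ge g(s_0)$.

Now fix $n$. Put $D_t=u_n(s_{t+1})-p_t\cdot u_n$ and rearrange~\eqref{eq:key} as
\[
r_t\ \ge\ u_n(s_t)+\frac{\gamma_n}{1-\gamma_n}\bigl(u_n(s_t)-u_n(s_{t+1})+D_t\bigr).
\]
Averaging over $t<N$ and using $u_n(s_t)\ge g(s_t)-\|u_n-g\|$, we get
\[
\bar r_N\ \ge\ \frac1N\sum_{t<N}g(s_t)-\|u_n-g\|+\frac{\gamma_n}{1-\gamma_n}\biggl(\frac{u_n(s_0)-u_n(s_N)}{N}+\frac1N\sum_{t<N}D_t\biggr).
\]
We have $|D_t|\le2R$, and $\E[D_t\mid\F_t]=0$ by~\eqref{eq:play}. By Fact~\ref{f:slln}, the large bracket tends to $0$ almost surely as $N\to\infty$. The average of the $g(s_t)$ tends to $Z$. Thus $\liminf_N\bar r_N\ge Z-\|u_n-g\|$ almost surely.

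This holds for each of the countably many $n$, and neither the play nor $Z$ depends on $n$. Hence $\liminf_N\bar r_N\ge Z$ almost surely, and
\[
\val(\X,\sigma^*,\pi)=\E\bigl[\liminf_N\bar r_N\bigr]\ge\E[Z]\ge g(s_0).
\]

\head{Step 4: The environment's guarantee and conclusion.} Let the environment play $\pi^*$ in $\X$ against an arbitrary $\sigma$. Now $p_t=\pi^*(s_t,a_t)$ attains the inner minimum in~\eqref{eq:bellman}, and this minimum is at most $u_n(s_t)$ whatever $a_t$ is. So~\eqref{eq:key} holds in reverse, that is, it holds for $-r$ and $-u_n$. Step~3 used the agent's policy only through~\eqref{eq:key}. Applied to $-r$, $-u_n$ and $-g$, it gives $\E[\liminf_N(-\bar r_N)]\ge-g(s_0)$, and so
\[
\val(\X,\sigma,\pi^*)\le\E\bigl[\limsup_N\bar r_N\bigr]\le g(s_0).
\]
The two guarantees yield
\[
g(s_0)\le\inf_\pi\val(\X,\sigma^*,\pi)\le\val^*(\X)\le\sup_\sigma\val(\X,\sigma,\pi^*)\le g(s_0).
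\]
Hence $\val^*(\X)=g(s_0)$, and $\sigma^*$ and $\pi^*$ are optimal in $\X$. The theorem follows, since $g$, $\sigma^*$ and $\pi^*$ were chosen without reference to $\X$ or $s_0$.
\end{proof}

For completeness we include the size bound of~\cite{CGKNZ}. As there, uncertainty sets are given by listing their vertices.

\begin{theorem}[Complexity, proof in Appendix~\ref{app:size}]\label{thm:size}
The game $\G$ has size linear in that of $\M$, with the vertex lists counted as part of $\M$.
\end{theorem}

\subsection{Discussion and Implications}

Three known facts accompany the reduction in its applications. All of them follow from the proof above.

\head{Pure positional determinacy.} The first is contained in Theorem~\ref{thm:main}. Since $\pi^*$ is a fixed transition function, it also shows that the value does not change if the environment is restricted to stationary or Markovian policies.

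\begin{cor}\label{cor:det}
Each player of a long-run average polytopic RMDP has an optimal policy that is pure positional.
\end{cor}

\head{Transfer of policies.} An algorithm for $\G$ need not return the particular policy $\sigma^*$. Any pure positional optimal policy serves equally well.

\begin{cor}[Proof in Appendix~\ref{app:cor}]\label{cor:transfer}
A pure positional agent policy is optimal in $\M$ if and only if it is optimal in $\G$.
\end{cor}

\head{Large discount factors.} The algorithm of~\cite{CGKNZ} solves discounted games with growing discount factors until the resulting pair is optimal for the long-run average. That this eventually happens is deduced there from Blackwell optimality. The following weaker statement has a direct proof.

\begin{cor}[Proof in Appendix~\ref{app:cor}]\label{cor:discount}
For all $\gamma$ sufficiently close to $1$, both policies of every $\gamma$-greedy pair are optimal for the long-run average in $\M$ and in $\G$. Moreover, $u_\gamma(s_0)\to\val^*(\M)$ as $\gamma\to1$.
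\end{cor}

\head{Concluding remarks.} The two models have the same value because both satisfy~\eqref{eq:play} and both allow the pair $(\sigma^*,\pi^*)$. What else the opponent observes plays no role. The essential use of polytopes is the pigeonhole argument in Step~2. Some such hypothesis is needed for the second part of Theorem~\ref{thm:main}, as compact convex uncertainty sets need not admit a worst-case transition function~\cite[Proposition~3.2]{GPV}. Because the proof uses compactness, it does not say how close to $1$ the discount factor in Corollary~\ref{cor:discount} must be. Algebraic estimates such as those of~\cite{OpenAI} remain the tool for that question.

\appendix

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

\begin{proof}
The game keeps the states of $\M$. For each pair $(s,a)$ it has one Min state and one deterministic Max move, whose reward is twice a listed reward. For each listed vertex $v\in V_{s,a}$ it has one Min move, whose reward is $0$ and whose distribution is a copy of $v$. Each item in the description of $\M$ thus accounts for a bounded number of items in the description of $\G$.
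\end{proof}

\section{Proofs of Corollaries~\ref{cor:transfer} and~\ref{cor:discount}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
Given $\sigma\colon S\to A$, let $\M_\sigma$ be the RMDP with a single action, whose reward at $s$ is $r(s,\sigma(s))$ and whose uncertainty set at $s$ is $\U(s,\sigma(s))$. Its value is $\inf_\pi\val(\M,\sigma,\pi)$. Its game is $\G$ with Max confined to $\sigma$, and so has value $\inf_\pi\val(\G,\sigma,\pi)$. These two numbers are equal by Theorem~\ref{thm:main} applied to $\M_\sigma$. Since also $\val^*(\M)=\val^*(\G)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discount}]
Take any sequence $\gamma_n\to1$ and any $\gamma_n$-greedy pairs. As in Step~2, there is a subsequence along which the pair is constant and $u_{\gamma_n}$ converges. By Steps~3 and~4, both policies of that pair are optimal in both models, and $u_{\gamma_n}(s_0)$ tends to $\val^*(\M)$ along the subsequence. If the first claim failed, we could have started from pairs none of which has this optimality property. If the second failed, we could have started from a sequence with $u_{\gamma_n}(s_0)$ bounded away from $\val^*(\M)$. Either choice gives a contradiction.
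\end{proof}

\end{document}
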